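\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\model}{\textsc{Rank-Exchange}}

\title{Truthful, Stable and Efficient Data Exchange without Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most work on data exchange without money assumes that clients reveal everything they own. When clients can hide records or learning tasks, the best known stability guarantee covers only deviations by pairs, and both stability and truthfulness have been found to conflict with welfare. We show that these conflicts come from the way contributions are credited. Our mechanism, \model, credits each dataset with its marginal value in an order chosen by the server. For all monotone submodular valuations it is exactly reciprocal, stable against every coalition, truthful, welfare-optimal among reciprocal exchanges, and computable in polynomial time. The analysis uses a process resembling a payment-free mechanism from federated bandits, which starts from full sharing and lets undercompensated clients withdraw. The freedom to choose the order is necessary: under every credit rule fixed in advance, exact stability can cost a factor $\Omega(N)$ in welfare with $N$ clients. For fixed rules, including the Shapley value, we give exactly truthful mechanisms with approximate stability and welfare.
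\end{abstract}

\section{Introduction}

Data exchange lets organizations that cannot sell their data trade it for the data of others \citep{bhaskara,akrami}. Two requirements have shaped this area. An exchange should be \emph{reciprocal}, so that each client gains as much as it contributes. It should also be \emph{stable}, so that no coalition prefers to leave and trade on its own. Such exchanges exist under weak assumptions, and for the usual credit rules they can now be approximated efficiently \citep{ac26}.

These guarantees refer to the data that clients report. Consider a hospital that joins a consortium. By leaving some records out, it changes how much every other dataset appears to be worth, and this may improve its own allocation. The server cannot see what was left out. For indivisible goods, top trading cycles is stable, efficient and truthful at once \citep{ss,roth}. \citet{bhaskara} draw this comparison and find a much weaker picture for data. Their greedy matching is truthful but stable only against pairs. They also prove conflicts between welfare and each of the other two goals, which they attribute mainly to the nonlinearity of data valuations. This leaves open whether a reciprocal exchange of heterogeneous data can be truthful and fully stable, let alone efficient as well.

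Our approach resembles the payment-free mechanism of \citet{wei23} for federated bandits. There the server pays each client with the data of the others. It begins with everyone sharing and repeatedly lets an undercompensated client withdraw. When it recruits further clients, it ranks them by their marginal gain in determinant over the data already collected. We combine two similar devices, and we make withdrawal gradual. A client that contributes more than it gains raises a personal \emph{standing}. It then stops serving clients of much lower standing, and it moves later in the ranking by which marginal contributions are credited. With this coupling, one client's withdrawal can only raise the surplus of every other client, even when datasets overlap. That monotonicity yields truthfulness.

The main result, Theorem~\ref{thm:main}, answers the question affirmatively for all monotone submodular valuations, with no approximation in any of the four properties. It lets the server choose the order of crediting, and Theorem~\ref{thm:negative} shows that no rule fixed in advance can do the same. For fixed rules we retain exact reciprocity and truthfulness. There is a fixed rule, equal to the Shapley value on whole datasets, with arbitrarily small losses in stability and welfare (Theorem~\ref{thm:fractional}). For the expected Shapley value itself the loss is logarithmic in the range of values (Theorem~\ref{thm:setwise}). We do not determine whether that particular rule admits exact stability and truthfulness once welfare is ignored.

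\section{Related Work}

\paragraph{Data Exchange without Money}
We use the model of \citet{bhaskara}, in which deliveries are random and balance holds in expectation. They give an $O(\log N)$ welfare approximation with approximate balance. They also show an $\Omega(\sqrt N)$ welfare loss for the core under proportional sharing, and they introduce manipulation by hiding tasks or data. \citet{akrami} allow general credit rules for fractional bundles and strengthen the core by letting coalitions deviate without regard to balance. We adopt this stronger core, and like them we certify it by an ordering of the clients. \citet{ac26} give an FPTAS for cross-monotone shares. \citet{song} and \citet{tang} study stability with sharing costs and with competition. \citet{hakim} obtain a truthful, Pareto-optimal mechanism in a different model, where data is measured by quantity and pairs swap equal amounts. To our knowledge, no earlier mechanism for heterogeneous data combines reciprocity and truthfulness with stability against all coalitions.

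\paragraph{Incentivized Federated Learning}
\citet{karimireddy} reward contributions with model accuracy. \citet{wei23} reward them with data and money, and \citet{wei24} elicit private participation costs by critical payments. These works neither balance contributions against gains nor consider deviating coalitions.

\paragraph{Flows and Substitutes}
Our tools are classical. The credits are random-order values \citep{weber}, and the feasible set is a polymatroidal circulation \citep{edmonds,lawler}. The withdrawal process is an ascending adjustment under gross substitutes \citep{abh,kc}, and comparing two outcomes through their coordinatewise minimum is a standard step in that theory. \citet{gp} study comparative statics for network flows. \citet{andersson} use maximum circulations for truthful exchange of rival services. Manipulation by withholding endowments goes back to \citet{postlewaite}.

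\section{Preliminaries}

\subsection{Data Exchange}

There are $N\ge2$ clients and a trusted server. Client $i$ owns a finite set $D_i$ of records, and $D_S=\bigcup_{i\in S}D_i$. Copies held by different clients count as different records. Client $j$ has a monotone submodular valuation $v_j$ on sets of records. Its \emph{gain} from the datasets of $S\subseteq[N]\setminus\{j\}$ is
\[
u_j(S)=v_j(D_j\cup D_S)-v_j(D_j).
\]
Each $u_j$ is monotone and submodular with $u_j(\emptyset)=0$. We call $u=(u_j)_j$ a \emph{profile}, and write $u_j(k\mid S)=u_j(S\cup\{k\})-u_j(S)$ and $M=\max_j u_j([N]\setminus\{j\})$. For example, records may be feature vectors with $v_j(D)=\log\det(\lambda I+\sum_{x\in D}xx^\top)$. Then $u_j$ is the logarithm of the determinant ratio that \citet{wei23} use to value data.

An \emph{exchange} delivers to each $j$ the datasets of a random set $S_j$. It also splits the expected gain $U_j=\E\,u_j(S_j)$ into \emph{credits} $f_{ij}\ge0$, $i\ne j$, with $\sum_i f_{ij}=U_j$. The \emph{contribution} of $i$ is $C_i=\sum_j f_{ij}$, its \emph{surplus} is $\Delta_i=C_i-U_i$, and the \emph{welfare} is $\sum_jU_j$. Always $\sum_i\Delta_i=0$.

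A \emph{fixed rule} computes the column $f_{\cdot j}$ from $u_j$ and the law of $S_j$ alone. It gives no credit to clients that are never delivered. Clients whose marginal value to $j$ is always zero get no credit and do not affect the credit of others. Two kinds have been studied.
\begin{itemize}
\item A \emph{setwise} rule splits each $u_j(S)$ into shares $\psi_{ij}(S)\ge0$, $i\in S$, and takes expectations \citep{bhaskara}. It is \emph{cross-monotone} if $\psi_{ij}(S)$ does not increase as $S$ grows. The Shapley value is an example.
\item A \emph{fractional} rule applies when each $i$ is delivered independently with probability $x_{ij}$, and is any function of $x_{\cdot j}$ with the properties above. This is the model of \citet{akrami} for multilinear utilities.
\end{itemize}

\subsection{Incentivized Data Exchange}

\begin{definition}[Reciprocity]
An exchange is reciprocal if $\Delta_i=0$ for all $i$.
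\end{definition}

\begin{definition}[Stability]
An exchange is $\beta$-stable if every nonempty $S\subseteq[N]$ contains a client $j$ with $U_j\ge\beta\,u_j(S\setminus\{j\})$. It is stable if this holds with $\beta=1$.
\end{definition}

Thus, in a stable exchange, no coalition can make all its members better off, even by pooling everything it owns.

Clients can hide records and tasks but cannot invent them. A \emph{report} of client $i$ has three parts:
\begin{itemize}
\item the records $\hat D_i\subseteq D_i$ that it offers to others;
\item the records $B_i\subseteq D_i$ that it declares as its own baseline;
\item a monotone submodular valuation $\hat v_i$ such that $v_i-\hat v_i$ is monotone.
\end{itemize}
The last condition holds when $v_i$ is a sum over learning tasks and $\hat v_i$ omits some of them. The server sees the profile
\[
\hat u_j(S)=\hat v_j(B_j\cup\hat D_S)-\hat v_j(B_j).
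\]
As in \citet{bhaskara}, the server returns trained models, so only reported tasks benefit. We allow a client to combine what it receives with the records it concealed. Its \emph{payoff} is therefore $\E[\hat v_i(D_i\cup\hat D_{S_i})]-\hat v_i(D_i)$.

\begin{definition}[Truthfulness]\label{def:truth}
A \emph{manipulation} is either any report by a single client, or reports by a group whose members all keep $\hat v_i=v_i$. The other clients report truthfully. A mechanism is $\varepsilon$-truthful if, in every instance and for every manipulation, some manipulating client has payoff at most $\varepsilon$ above its gain under truthful reports. It is truthful if this holds with $\varepsilon=0$.
\end{definition}

Since the instance is arbitrary, truthfulness makes full disclosure a dominant strategy.

\section{Methodology}

\subsection{A General Framework: Ranked Credit}

We begin with the obstacle that any design must avoid (proof in Appendix~\ref{app:negative}).

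\begin{theorem}[Fixed Rules Are Inefficient]\label{thm:negative}
For every fixed rule and every odd $N\ge5$, there is an instance with coverage valuations in which every reciprocal stable exchange has welfare at most $6$, while some reciprocal exchange has welfare above $(N+3)/2$.
\end{theorem}

We therefore make the order of crediting part of the outcome. Under \emph{ranked credit}, client $j$ receives a random \emph{list} $\sigma=(k_1,\dots,k_r)$ of distinct other clients. The \emph{credit vector} of $\sigma$ gives $u_j(k_s\mid\{k_1,\dots,k_{s-1}\})$ to $k_s$ and zero to unlisted clients. The column $f_{\cdot j}$ is its expectation. A uniformly ordered list gives the Shapley value.

By Lemma~\ref{lem:greedy}, the possible columns form the polymatroid
\[
P(u_j)=\Big\{p\ge0:\ \sum_{i\in S}p_i\le u_j(S)\text{ for all }S\subseteq[N]\setminus\{j\}\Big\}.
\]
Reciprocal exchanges thus correspond to the polytope
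\[
\cF(u)=\Big\{f:\ f_{\cdot j}\in P(u_j)\text{ for all }j,\quad \sum_jf_{ij}=\sum_kf_{ki}\text{ for all }i\Big\}.
\]
Let $\OPT=\max_{f\in\cF(u)}\sum_{i,j}f_{ij}$.

This benchmark dominates the optimum under every cross-monotone setwise rule. For such a rule,
\[
\sum_{i\in T\cap S}\psi_{ij}(S)\le\sum_{i\in T\cap S}\psi_{ij}(T\cap S)\le u_j(T),
\]
so the credits of its reciprocal exchanges lie in $\cF(u)$.

Reciprocity also excludes free riding, whichever orders the server picks. In any list, a group $H$ is credited at most $u_j(S_j\cap H)$. Since the credits entering and leaving $H$ are equal,
\[
\sum_{j\in H}\E\big[u_j(S_j)-u_j(S_j\cap H)\big]\le\sum_{j\notin H}\E\,u_j(S_j\cap H).
\]
So no group gains more from outside data than its own deliveries are worth to outsiders.

\subsection{Withdrawal Mechanism}

Each client has a standing $z_i$. Fix $\tau\in(0,1]$ and draw \emph{scores} $\zeta_{ij}=1+\tau b_{ij}$, with $b_{ij}$ independent and uniform on $[0,1]$. The \emph{ranked list} of $j$ consists of all $i\ne j$ whose weight
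\begin{equation}\label{eq:weight}
w_{ij}=\zeta_{ij}+z_j-z_i
\end{equation}
is positive, in decreasing order of weight. Let $\Delta_i(z)$ be the resulting surplus. At $z=0$ everyone receives everything, with Shapley credits. Algorithm~\ref{alg:withdraw} starts there, and each step needs only one client's own surplus.

\begin{algorithm}[h]
\caption{Withdrawal Mechanism}\label{alg:withdraw}
\begin{algorithmic}[1]
\Require profile $u$, tolerance $\varepsilon>0$, noise level $\tau$
\State $z\gets0$
\While{some client $i$ has $\Delta_i(z)>\varepsilon$}
\State $z_i\gets z_i+\delta$, where $\delta=\varepsilon\tau/(2NM)$
\EndWhile
\State \Return the ranked lists at $z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:withdraw}
Algorithm~\ref{alg:withdraw} stops within $4N^3M/(\varepsilon\tau)$ steps, in whatever order the clients move. Its exchange is stable, has $|\Delta_i|\le N\varepsilon$ for all $i$, and has welfare at least $\OPT-2\tau NM$. The mechanism is $N\varepsilon$-truthful.
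\end{theorem}

The proof is in Appendix~\ref{app:withdraw}. Informally, hiding records makes all other data look more valuable. This raises the other standings relative to the manipulator's and shortens its list.

\subsection{Exact Mechanism}

As $\varepsilon$ and $\tau$ vanish, the outcome approaches the set of welfare maximizers in $\cF(u)$. Algorithm~\ref{alg:exact} computes such a maximizer directly, breaking ties in a way that does not depend on the reports.

\begin{algorithm}[h]
\caption{\model}\label{alg:exact}
\begin{algorithmic}[1]
\Require profile $u$; an order on the pairs $(i,j)$, fixed in advance
\State Among the welfare maximizers in $\cF(u)$, let $f^\star$ be the lexicographically largest
\For{each client $j$}
\State Write $f^\star_{\cdot j}$ as a mixture of credit vectors of lists in which every entry has positive credit
\EndFor
\State \Return these distributions over lists
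\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
For all monotone submodular valuations, and for any choice of mixtures in Line~3, \model{} is reciprocal, stable and truthful, and has welfare $\OPT$. Stability holds even after the lists are drawn. Given value oracles for the $u_j$ with rational values of at most $L$ bits, it runs in time polynomial in $N$ and $L$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. One difficulty is that a client who conceals records is paid off by a function that the server never sees. Its payoff depends on the mixtures, and not only on the credits. We encode these mixtures in the scores, so that the manipulated outcome becomes a resting point of the withdrawal process.

For additive valuations the order of a list is irrelevant. In that case Theorem~\ref{thm:main} holds with ordinary Shapley credit.

\subsection{Credit Rules Fixed in Advance}

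Some settings require the credit rule to be announced beforehand. Theorem~\ref{thm:negative} then forces some loss, but for a suitable rule it is arbitrarily small.

\begin{theorem}\label{thm:fractional}
For every $N$ and $\gamma\in(0,1)$ there is a fixed fractional rule that is continuous, symmetric, nondecreasing in a client's own fraction, nonincreasing in the other fractions, and equal to the Shapley value on $0/1$ bundles. Under this rule some mechanism is reciprocal, truthful and $(1-\gamma)$-stable. Its welfare is at least $\OPT-\gamma M$, and no exchange that is reciprocal under the rule has welfare above $\OPT$.
\end{theorem}

If a setwise rule is imposed, we can reproduce a scaled copy of $f^\star$ under it.

\begin{theorem}\label{thm:setwise}
Suppose that, in all admissible reports, each nonzero value of $u_j$ is at least $u_j([N]\setminus\{j\})/\rho$ for a known $\rho\ge1$. Fix $0<\beta\le1/(1+\ln\rho)$. For every setwise rule there is a reciprocal, $\beta$-stable mechanism with welfare $\beta\,\OPT$, in which no single client gains from any report with $B_i=D_i$. It needs one run of \model{} and at most $N^2$ evaluations of share vectors.
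\end{theorem}

Both proofs are in Appendix~\ref{app:fixed}. \citet[Theorem~24]{bhaskara} prove an incompatibility between truthfulness and approximate welfare under their own conventions. In comparing the two, note that Theorem~\ref{thm:setwise} uses a known range $\rho$ and the reports defined above, and that it scales down every trade, even a swap between two clients.

\section{Examples}

Two small instances show why the assumptions of Theorem~\ref{thm:main} are needed.

\subsection{Complementary Data}
Take clients $m,j,j',i,l,p$, where $i$ owns records $a$ and $b$. All gains are $0$ or $1$. Client $j$ needs $a$, and $j'$ needs both $b$ and the data of $l$. Client $l$ needs the data of $p$. Clients $i$ and $p$ need the data of $m$, and $m$ needs the data of either $j$ or $j'$. Only the valuation of $j'$ fails to be submodular.

Reciprocal credits decompose into cycles. The possible cycles are $(m,j,i)$, $(m,j',i)$ and $(m,j',l,p)$, and their total weight is at most $1$ because all contain $m$. Every welfare maximizer uses only the last, so $i$ gains $0$. If $i$ withholds $b$, only the first remains and $i$ gains $1$. Hence no welfare-optimal reciprocal mechanism with ranked credit is truthful here.

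\subsection{Benefits for Unreported Tasks}
Let two clients gain $2$ and $1$ from each other's data. Reciprocity and stability force $U_1=U_2=1$. If client $1$ reports half of its valuation, it receives the other dataset with probability one. Were its unreported tasks to benefit as well, it would gain $2$. So when valuations are self-reported, deliveries must be restricted to reported tasks. When valuations are public, as in the determinant example, raw records may be delivered.

\section{Conclusion}

Crediting marginal contributions in an order set by the clients' standings makes reciprocity, stability, truthfulness and optimal welfare compatible for all monotone submodular valuations. No credit rule fixed in advance achieves this exactly. It remains open whether the expected Shapley value admits a reciprocal, exactly stable and truthful mechanism when welfare is ignored. We have also assumed that records cannot be fabricated, and removing this assumption would require the server to check reports against one another.

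\begin{thebibliography}{99}
\bibitem[Akrami and Chaudhury(2026)]{ac26} H.~Akrami and B.~R. Chaudhury. The complexity of fair and stable data exchange. arXiv:2611.27438, 2026.
\bibitem[Akrami et~al.(2024)]{akrami} H.~Akrami, B.~R. Chaudhury, J.~Garg, and A.~Murhekar. On the theoretical foundations of data exchange economies. arXiv:2412.01968, 2024.
\bibitem[Andersson et~al.(2021)]{andersson} T.~Andersson, \'A.~Cseh, L.~Ehlers, and A.~Erlanson. Organizing time exchanges: Lessons from matching markets. \emph{American Economic Journal: Microeconomics}, 2021.
\bibitem[Arrow et~al.(1959)]{abh} K.~Arrow, H.~Block, and L.~Hurwicz. On the stability of the competitive equilibrium, II. \emph{Econometrica}, 1959.
\bibitem[Bhaskara et~al.(2024)]{bhaskara} A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, K.~Munagala, and G.~S. Sankar. Data exchange markets via utility balancing. arXiv:2401.13053, 2024.
\bibitem[Edmonds(1970)]{edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
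\bibitem[Gale and Politof(1981)]{gp} D.~Gale and T.~Politof. Substitutes and complements in network flow problems. \emph{Discrete Applied Mathematics}, 1981.
\bibitem[Gr\"otschel et~al.(1988)]{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Hakim et~al.(2026)]{hakim} R.~Hakim, C.~Papadimitriou, and M.~Yannakakis. Fair data-exchange mechanisms. arXiv:2602.11417, 2026.
\bibitem[Karimireddy et~al.(2022)]{karimireddy} S.~P. Karimireddy, W.~Guo, and M.~I. Jordan. Mechanisms that incentivize data sharing in federated learning. \emph{NeurIPS Workshop on Federated Learning}, 2022.
\bibitem[Kelso and Crawford(1982)]{kc} A.~Kelso and V.~Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 1982.
\bibitem[Lawler and Martel(1982)]{lawler} E.~Lawler and C.~Martel. Computing maximal ``polymatroidal'' network flows. \emph{Mathematics of Operations Research}, 1982.
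\bibitem[Postlewaite(1979)]{postlewaite} A.~Postlewaite. Manipulation via endowments. \emph{Review of Economic Studies}, 1979.
\bibitem[Roth(1982)]{roth} A.~Roth. Incentive compatibility in a market with indivisible goods. \emph{Economics Letters}, 1982.
\bibitem[Shapley and Scarf(1974)]{ss} L.~Shapley and H.~Scarf. On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1974.
\bibitem[Song et~al.(2025)]{song} J.~Song, P.~Kulkarni, P.~Shahkar, and B.~R. Chaudhury. On the existence and complexity of core-stable data exchanges. arXiv:2509.16450, 2025.
\bibitem[Tang et~al.(2026)]{tang} Y.~B. Tang, J.~Song, B.~R. Chaudhury, and R.~Mehta. The stability of data exchange in competitive markets. arXiv:2611.01468, 2026.
\bibitem[Weber(1988)]{weber} R.~Weber. Probabilistic values for games. In \emph{The Shapley Value}. Cambridge University Press, 1988.
\bibitem[Wei et~al.(2023)]{wei23} Z.~Wei, C.~Li, H.~Xu, and H.~Wang. Incentivized communication for federated bandits. arXiv:2309.11702, 2023.
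\bibitem[Wei et~al.(2024)]{wei24} Z.~Wei, C.~Li, T.~Ren, H.~Xu, and H.~Wang. Incentivized truthful communication for federated bandits. \emph{ICLR}, 2024.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

\begin{lemma}[\citealp{edmonds}]\label{lem:greedy}
$P(u_j)$ is the convex hull of the credit vectors of lists. For a weight vector $w$, listing $A=\{i:w_i>0\}$ in nonincreasing order of weight gives a maximizer of $w\cdot p$ over $P(u_j)$. Every maximizer satisfies $\sum_{i\in A}p_i=u_j(A)$. If the weights are distinct and nonzero, the maximizer is unique.
\end{lemma}

\begin{lemma}[Linear Programming Duality]\label{lem:dual}
If $f$ maximizes $c\cdot f=\sum_{i,j}c_{ij}f_{ij}$ over $\cF(u)$, there is $z\in\mathbb R^N$ such that each column $f_{\cdot j}$ maximizes $\sum_i(c_{ij}+z_j-z_i)p_i$ over $P(u_j)$.
\end{lemma}

Here $z$ is the vector of multipliers of the balance equations. If $f_{\cdot j}$ is a mixture of credit vectors, each vector used with positive probability is then a maximizer too.

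\begin{lemma}[\citealp{gls}, Chapters~6 and~10]\label{lem:gls}
A submodular function with a rational value oracle can be minimized in polynomial time. For a polytope with a polynomial-time separation oracle and inequalities of polynomial bit length, one can in polynomial time maximize a linear function exactly, and write a given rational point of the polytope as a mixture of vertices.
\end{lemma}

\section{Proof of Theorem~\ref{thm:negative}}\label{app:negative}

Let $N=2q+1$. The clients are a hub $0$, a set $K$ of $q$ suppliers, and $p_1,\dots,p_q$. Set
\[
u_0(S)=\mathbf 1[S\cap K\ne\emptyset]+|S\cap K|/q.
\]
When the hub surely receives all of $K$, the fixed rule splits a gain of $2$ among $K$. Choose $k\in K$ whose credit is then at most $2/q$. This choice depends only on $u_0$.

Every other client values exactly one dataset, at $3$. Clients in $K\setminus\{k\}$ value the hub's. Client $k$ values that of $p_1$, each $p_s$ with $s<q$ values that of $p_{s+1}$, and $p_q$ values the hub's.

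In a reciprocal exchange, $U_i=f_{i0}\le2$ for $i\in K$, and $U_{p_1}=\dots=U_{p_q}=U_k$. So no client other than the hub attains its full gain. Stability for $S=[N]$ then forces $U_0=2$, which means that the hub surely receives all of $K$. The welfare is at most $2+2+q\cdot2/q=6$.

Alternatively, give the hub only the dataset of $k$. Give each of $k,p_1,\dots,p_q$ the dataset it values with probability $(1+1/q)/3$, and deliver nothing else. This exchange is reciprocal and has welfare $(q+2)(1+1/q)>(N+3)/2$. \qed

\section{Proof of Theorem~\ref{thm:withdraw}}\label{app:withdraw}

For later use we allow more general scores. Call $\zeta$ \emph{admissible} if
\[
\zeta_{ij}=a_{ij}+\tau b_{ij}\le2,
\]
where $a$ is any bounded random matrix, and the $b_{ij}$ are uniform on $[0,1]$, independent of each other and of $a$. For each $z$, the weights~\eqref{eq:weight} in a column are almost surely distinct and nonzero. The ranked lists do not depend on the profile, and they do not change if a constant is added to all standings. We write $f(z;u)$, $U_i(z;u)$, $C_i(z;u)$ and $\Delta_i(z;u)$ for their expected credits, gains, contributions and surpluses under profile $u$. The four lemmas below hold for all admissible scores.

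\begin{lemma}[Monotonicity]\label{lem:mono}
If $y\le z$ coordinatewise and $y_k=z_k$, then $C_k(y;u)\le C_k(z;u)$ and $U_k(y;u)\ge U_k(z;u)$. Moreover, changing one standing by $t>0$ changes each surplus by at most $2NMt/\tau$.
\end{lemma}

\begin{proof}
Fix the scores. If $k$ is on the list of $j$ under $y$, it is also on it under $z$, because $z_j\ge y_j$. Under $z$ its predecessors are the $i\ne j$ with $\zeta_{ij}-z_i>\zeta_{kj}-z_k$, and each of them is also a predecessor under $y$. By submodularity, the credit of $k$ is at least as large under $z$. Every client on the list of $k$ under $z$ is also on it under $y$, so the gain of $k$ is at least as large under $y$. Taking expectations proves the first claim.

For the second, $\Delta_k=\sum_{j\ne k}f_{kj}-U_k$ has one term for each column. That term is the expectation of a $[0,M]$-valued function of the column's weights. Changing $z_i$ by $t$ shifts $N-1$ weights in column $i$, and one weight in each of the other $N-1$ columns. Conditional on $a$, each shift changes the law of its column by at most $t/\tau$ in total variation. The total change is at most $2(N-1)Mt/\tau$.
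\end{proof}

\begin{lemma}[Termination]\label{lem:term}
Algorithm~\ref{alg:withdraw} stops within $4N^3M/(\varepsilon\tau)$ steps at some $z\in[0,2N]^N$. There, $-N\varepsilon\le\Delta_i\le\varepsilon$ and $z_i\Delta_i\ge0$ for all $i$.
\end{lemma}

\begin{proof}
If $M=0$ it stops at once. Otherwise we claim that $z_i>0$ implies $\Delta_i>0$ throughout the run. By Lemma~\ref{lem:mono}, a step by $i$ lowers $\Delta_i$ by at most $\varepsilon$, from a value above $\varepsilon$, and lowers no other surplus. This proves the claim. Since the surpluses sum to zero, some standing is always $0$.

Suppose two consecutive values of the sorted standings differ by at least $2$, and let $H$ be the clients above the gap. By the claim, $\sum_{i\in H}\Delta_i>0$. But $w_{ij}\le0$ for $i\in H$ and $j\notin H$, so
\[
\sum_{i\in H}\Delta_i=\sum_{i\in H,\,j\notin H}(f_{ij}-f_{ji})\le0,
\]
a contradiction. Hence all standings stay below $2N$, and there are at most $2N^2/\delta$ steps. At the end every surplus is at most $\varepsilon$, and they sum to zero.
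\end{proof}

\begin{lemma}[Welfare]\label{lem:welfare}
Let $c$ satisfy $\E\max_i|\zeta_{ij}-c_{ij}|\le\eta$ for every $j$. If $z_i\Delta_i(z;u)\ge0$ for all $i$, then $c\cdot f(z;u)\ge c\cdot g-2\eta NM$ for every $g\in\cF(u)$.
\end{lemma}

\begin{proof}
Let $m$ be the matrix of realized credits. By Lemma~\ref{lem:greedy}, $w\cdot m\ge w\cdot g$. Each column of $m$ or $g$ is nonnegative with sum at most $M$. Replacing $\zeta$ by $c$ and taking expectations therefore gives
\[
\sum_{i,j}(c_{ij}+z_j-z_i)f_{ij}(z;u)\ \ge\ \sum_{i,j}(c_{ij}+z_j-z_i)g_{ij}-2\eta NM.
\]
The sum on the right is $c\cdot g$, because $g$ is balanced. The left side is $c\cdot f(z;u)-\sum_iz_i\Delta_i(z;u)$, which is at most $c\cdot f(z;u)$.
\end{proof}

Now fix a manipulation by a set $G$ of clients, with reported profile $\hat u$. Define a hybrid profile from the reported valuations and the true records:
\[
h_j(S)=\hat v_j(D_j\cup D_S)-\hat v_j(D_j).
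\]
The payoff of $i\in G$ from a random set $S_i$ is at most $\E\,h_i(S_i)$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\varepsilon\ge0$. If $\Delta_k(z;u)\le\varepsilon$ and $\Delta_k(\hat z;\hat u)\le\varepsilon$ for all $k$, then some $i\in G$ has
\[
U_i(\hat z;h)\le U_i(z;u)+N\varepsilon.
\]
\end{lemma}

\begin{proof}
Choose $i\in G$ minimizing $\hat z_i-z_i$, and add a constant to $\hat z$ so that $\hat z_i=z_i$. Then $\hat z_k\ge z_k$ for all $k\in G$.

We first compare the three profiles at equal standings. By Definition~\ref{def:truth}, $h_j=u_j$ for all $j\ne i$. Also $h_i(k\mid S)\le u_i(k\mid S)$, because $v_i-\hat v_i$ is monotone. Therefore
\begin{equation}\label{eq:hu}
C_i(\cdot\,;h)=C_i(\cdot\,;u),\qquad \Delta_k(\cdot\,;h)\le\Delta_k(\cdot\,;u)\quad\text{for }k\ne i.
\end{equation}
Next let $k\notin G$. Both $h_j(k\mid S)$ and $\hat u_j(k\mid S)$ are marginal values of $D_k$ under $\hat v_j$. The first is taken over $D_j\cup D_S$, and the second over its subset $B_j\cup\hat D_S$. So $h_j(k\mid S)\le\hat u_j(k\mid S)$. Moreover $h_k(S)\ge\hat u_k(S)$, since $B_k=D_k$. Therefore
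\begin{equation}\label{eq:hhat}
\Delta_k(\cdot\,;h)\le\Delta_k(\cdot\,;\hat u)\quad\text{for }k\notin G.
\end{equation}

Let $y$ be the coordinatewise minimum of $z$ and $\hat z$, and take $k\ne i$. If $y_k=z_k$, then Lemma~\ref{lem:mono} and~\eqref{eq:hu} give
\[
\Delta_k(y;h)\le\Delta_k(z;h)\le\Delta_k(z;u)\le\varepsilon.
\]
Otherwise $y_k=\hat z_k<z_k$, so $k\notin G$, and Lemma~\ref{lem:mono} and~\eqref{eq:hhat} give
\[
\Delta_k(y;h)\le\Delta_k(\hat z;h)\le\Delta_k(\hat z;\hat u)\le\varepsilon.
\]
The surpluses sum to zero, so $\Delta_i(y;h)\ge-(N-1)\varepsilon$. Since $y_i=z_i=\hat z_i$, Lemma~\ref{lem:mono} and~\eqref{eq:hu} yield
\begin{align*}
U_i(\hat z;h)\le U_i(y;h)&\le C_i(y;h)+(N-1)\varepsilon\\
&\le C_i(z;u)+(N-1)\varepsilon\le U_i(z;u)+N\varepsilon.\qedhere
\end{align*}
\end{proof}

We can now prove the theorem, where $a_{ij}=1$. Lemma~\ref{lem:term} bounds the steps and the surpluses. Lemma~\ref{lem:welfare}, with $c_{ij}=1$ and $\eta=\tau$, bounds the welfare. Lemma~\ref{lem:compare} gives $N\varepsilon$-truthfulness. Finally, if $j$ has the highest standing in $S$, then $w_{ij}\ge1$ for all $i\in S\setminus\{j\}$. So $j$ always receives all of $S\setminus\{j\}$, and the exchange is stable. \qed

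\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Reciprocity and optimal welfare hold by construction.

\paragraph{Stability:}
Apply Lemma~\ref{lem:dual} to $f^\star$ with $c_{ij}=1$. Given $S$, choose $j\in S$ with the largest $z_j$. Then $A=\{i\ne j:1+z_j-z_i>0\}$ contains $S\setminus\{j\}$. By Lemma~\ref{lem:greedy}, every list that $j$ receives with positive probability credits $A$ with exactly $u_j(A)$. The realized gain of $j$ is the sum of all credits in its list, so it is at least $u_j(A)\ge u_j(S\setminus\{j\})$.

\paragraph{Truthfulness:}
Fix a manipulation by $G$. Let $\hat f$ be the credit matrix chosen on $\hat u$, and let $\sigma_j$ be the random list then delivered to $j$.

\emph{Step 1: a common objective.}
Let $c_{ij}=1+\kappa^{r(i,j)}$, where $r(i,j)\ge1$ is the position of $(i,j)$ in the fixed order. The polytopes $\cF(u)$ and $\cF(\hat u)$ have finitely many vertices. So for a small enough $\kappa\in(0,1/2]$, the unique maximizers of $c\cdot f$ over them are $f^\star$ and $\hat f$. Let $\hat z$ be given by Lemma~\ref{lem:dual} for $\hat f$ and $c$. Almost surely, the credit vector of $\sigma_j$ is a maximizer over $P(\hat u_j)$ for the weights $c_{ij}+\hat z_j-\hat z_i$.

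\emph{Step 2: scores that reproduce the manipulated outcome.}
Put $d_{ij}=N-s$ if $i$ is the $s$-th entry of $\sigma_j$, and $d_{ij}=-1$ if $i$ is not on $\sigma_j$. For $0<\tau\le1/(4N)$, set
\[
\zeta_{ij}=c_{ij}+\tau(2d_{ij}+b_{ij}),
\]
with $b$ independent of the lists. Then $|\zeta_{ij}-c_{ij}|\le2N\tau\le1/2$, so these scores are admissible.

The numbers $2d_{ij}+b_{ij}$ are positive and decreasing along $\sigma_j$, and negative off it. By Lemma~\ref{lem:greedy}, the credit vector of $\sigma_j$ is a maximizer for these weights as well. Combined with Step~1, it is a maximizer for the weights $\zeta_{ij}+\hat z_j-\hat z_i$. Almost surely that maximizer is unique, so it equals the credit vector of the ranked list at $\hat z$ under $\hat u$.

It follows that $f(\hat z;\hat u)=\hat f$, and hence $\Delta(\hat z;\hat u)=0$. Every entry of $\sigma_j$ has positive credit, so it also appears on the ranked list. The payoff of each $i\in G$ is therefore at most $U_i(\hat z;h)$.

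\emph{Step 3: comparison with the truthful outcome.}
Run Algorithm~\ref{alg:withdraw} on the true profile with these scores and $\varepsilon=\tau$. Call the final standings $z^\tau$. By Lemma~\ref{lem:compare}, some $i\in G$ has payoff at most $U_i(z^\tau;u)+N\tau$.

The matrices $f(z^\tau;u)$ lie in the compact set $\prod_jP(u_j)$. By Lemma~\ref{lem:term}, their surpluses are at most $N\tau$ in absolute value. By Lemma~\ref{lem:welfare},
\[
c\cdot f(z^\tau;u)\ge c\cdot f^\star-4N^2M\tau.
\]
So every limit point as $\tau\to0$ lies in $\cF(u)$ and maximizes $c$ there, and thus equals $f^\star$. The same $i\in G$ occurs along some sequence $\tau\to0$, and its payoff does not depend on $\tau$. That payoff is therefore at most $\sum_kf^\star_{ki}$, its gain under truthful reports.

\paragraph{Running Time:}
Separation over $\cF(u)$ reduces to checking the sign and balance constraints and minimizing the submodular functions $u_j(S)-\sum_{i\in S}f_{ij}$. By Lemma~\ref{lem:gls}, we find $f^\star$ by at most $N^2$ linear optimizations over successive faces of $\cF(u)$. We then write each column as a mixture of vertices of $P(u_j)$.

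It remains to turn a vertex $p$ into a list. By Lemma~\ref{lem:greedy} some list has credit vector $p$. An entry with zero credit has zero marginal value over every later prefix, so deleting it changes no other credit. Let $\sigma$ be the list with all such entries deleted. The algorithm starts from $T=\emptyset$ and repeatedly appends any $k\notin T$ with $p_k=u_j(k\mid T)>0$. This exhausts the support of $p$. Indeed, sets $T$ with $\sum_{i\in T}p_i=u_j(T)$ are closed under union, and the prefixes of $\sigma$ are such sets. So the first entry of $\sigma$ outside $T$ can always be appended. \qed

\section{Proofs of Theorems~\ref{thm:fractional} and~\ref{thm:setwise}}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fractional}]
Let $\tau=\gamma/(4N^3)$. Let the $a_{ij}$ be independent, equal to $1$ with probability $1-\tau$ and otherwise uniform on $[-2N,1]$. The scores $\zeta_{ij}=a_{ij}+\tau b_{ij}$ are admissible and i.i.d., with positive density on $(-2N,1+\tau)$. Hence $\phi(t)=\Pr[\zeta_{ij}+t>0]$ is an increasing homeomorphism from $[-1-\tau,2N]$ onto $[0,1]$.

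Define the rule as follows. Given $x_{\cdot j}$, list the clients with $\zeta_{ij}+\phi^{-1}(x_{ij})>0$ in decreasing order of this quantity, and take expected credits. Each $i$ is listed independently with probability $x_{ij}$, so this is a fractional rule. It is symmetric by construction. It is continuous by the total variation bound in Lemma~\ref{lem:mono}. Raising $x_{ij}$ can only add $i$ to the list or move it forward, which by submodularity gives both monotonicity properties. On a $0/1$ bundle the order is uniform, which gives the Shapley value. All columns lie in $P(u_j)$, so reciprocal exchanges under this rule have welfare at most $\OPT$.

Let $\varepsilon\to0$ in Lemma~\ref{lem:term}. By compactness and continuity there is $z\in[0,2N]^N$ with $\Delta(z;u)=0$. The mechanism picks any such $z$ and sets $x_{ij}=\phi(\max\{z_j-z_i,-1-\tau\})$. The lists in the rule are then the ranked lists at $z$. So the exchange is reciprocal, and Lemma~\ref{lem:compare} with $\varepsilon=0$ gives truthfulness.

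With probability at least $1-N\tau\ge1-\gamma$, all $a_{ij}$ in a given column equal $1$. The member of $S$ with the highest standing then receives the rest of $S$, which proves $(1-\gamma)$-stability. Finally,
\[
\E\max_i|\zeta_{ij}-1|\le\tau+(N-1)(2N+1)\tau\le2N^2\tau.
\]
Lemma~\ref{lem:welfare} gives welfare at least $\OPT-4N^3M\tau=\OPT-\gamma M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:setwise}]
We construct deliveries whose expected credits under the given rule are exactly $\beta f^\star$. Fix $j$, let $M_j=u_j([N]\setminus\{j\})$, and start with unpaid amounts $r_i=\beta f^\star_{ij}$. While $S=\{i:r_i>0\}$ is nonempty, add probability mass to the delivery of $S$. This lowers each $r_i$ at rate $\psi_{ij}(S)$. When some $r_i$ reaches zero, update $S$. At most $N-1$ sets are used.

We check that the total mass is at most one. Let $R=\sum_ir_i$, so that initially $R\le\beta M_j$. While $S$ is nonempty, $R$ falls at rate $u_j(S)$, and
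\[
u_j(S)\ge\sum_{i\in S}f^\star_{ij}\ge R/\beta>0.
\]
Being nonzero, $u_j(S)$ is also at least $M_j/\rho$. The total mass is therefore at most
\[
\int_0^{\beta M_j}\frac{dR}{\max\{R/\beta,\ M_j/\rho\}}=\beta(1+\ln\rho)\le1.
\]
The remaining mass goes to the empty set.

Every gain and contribution is now $\beta$ times its value under \model. This gives reciprocity, $\beta$-stability and welfare $\beta\,\OPT$. If a single client $i$ misreports with $B_i=D_i$, its payoff equals its reported gain. This is $\beta\sum_k\hat f_{ki}$ here and $\sum_k\hat f_{ki}$ under \model. Theorem~\ref{thm:main} gives $\sum_k\hat f_{ki}\le\sum_kf^\star_{ki}$, so the client does not gain.
\end{proof}

\end{document}
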